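# THE MINIMAX RATE FOR THE PARAMETERS OF GARCH PROCESSES WITH BOUNDED SINGULAR INNOVATIONS

Claude

*Autonomous unpublished manuscript*

We consider stationary GARCH$(p,q)$ processes whose innovations have an unknown law and are bounded away from $0$ and $\infty$ in absolute value. Suppose that the support of this law can be covered by $C_0t^{-d}$ intervals of length $t$ for all $t\le1$, where $0<d<1$. On compact sets of identifiable models with nonempty interior, and for large $C_0$, we prove that the minimax rate for the scale-free parameters is exactly
$$n^{-1/2}\left(\frac{\log n}{n^{2}}\right)^{(1-d)/d}.$$
The rate is attained by an estimator which counts near ties among the residuals and needs only a lower bound for $d$. If the innovation law is known, every polynomial rate is attainable.

**1. Introduction.** A GARCH$(p,q)$ process [Bollerslev (1986)], with $p,q\ge1$, is a solution of
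$$y_k=\sigma_k\varepsilon_k,\qquad \sigma_k^2=1+\sum_{1\le i\le p}\alpha_iy_{k-i}^2+\sum_{1\le j\le q}\beta_j\sigma_{k-j}^2,\tag{1.1}$$
where the $\varepsilon_k$ are independent and identically distributed. We estimate $\theta=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$ from $y_1,\dots,y_n$. Since we do not normalize $\varepsilon_0$, taking the intercept to be 1 is no restriction. In a model with intercept $\omega$, our parameter consists of the $\alpha_i/\omega$ and the $\beta_j$, which are unchanged when the innovations are rescaled.

The Gaussian quasi-likelihood estimator was analyzed by Lee and Hansen (1994), Berkes, Horváth and Kokoszka (2003) and Francq and Zakoïan (2004). Berkes and Horváth (2004) allowed a general quasi-likelihood. Their estimators converge at the rate $n^{-1/2}$, and the choice of the quasi-likelihood enters the limit through one constant $\tau^2$, which is at least the reciprocal of the Fisher information for scale. For GARCH$(1,1)$ with a regular density, Drost and Klaassen (1997) showed that the information bound for the scale-free parameters can be reached without knowing the density.

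The theorems of Berkes and Horváth (2004) do not require $\varepsilon_0$ to have a density. When it has none, the information bound is void. We ask how far the rate $n^{-1/2}$ can then be improved if the law of $\varepsilon_0$ is unknown.

The closest work known to us concerns independent observations. Fast rates for known irregular densities are classical [Ibragimov and Has'minskii (1981)]. For an unknown symmetric law with infinite information, Stone (1975) estimates the center with error $o_P(n^{-1/2})$. Kao, Xu and Zhang (2024) and Compton and Valiant (2025) obtain polynomial improvements for certain classes of densities, and Compton and Schramm (2026) study adaptive regression. Compton and Valiant (2025) also use randomized families of densities to show that two-point testing rates may be unattainable. We are not aware of an earlier minimax rate for unknown singular innovations.

Let $0<\underline u<\overline u$ and $q\underline u<\rho_0<1$, and put
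$$U=\Big\{u=(a_1,\dots,a_p,b_1,\dots,b_q)\in[\underline u,\overline u]^{p+q}:\ \sum b_j\le\rho_0\Big\}.$$
We write $a(z)=\sum a_iz^i$ and $b(z)=\sum b_jz^j$, and define $\alpha(z)$ and $\beta(z)$ similarly. Let $\mu$ be the law of $Z_k=\log\varepsilon_k^2$, and fix $K>0$. We assume that
$$\theta\in U,\ \text{ and }\alpha(z)\text{ and }1-\beta(z)\text{ have no common zero},\tag{1.2}$$
$$\mu\text{ is supported by }[-K,K]\text{ and is not a point mass}.\tag{1.3}$$
The vector $\mathbf Y_k=(\sigma_k^2,\dots,\sigma^2_{k-q+1},y_{k-1}^2,\dots,y^2_{k-p+1})^T$ satisfies $\mathbf Y_{k+1}=\mathbf A(Z_k)\mathbf Y_k+(1,0,\dots,0)^T$, where the nonnegative matrix $\mathbf A(z)$ is read off from (1.1). Our last assumption is the strict stationarity condition of Bougerol and Picard (1992):
$$\inf_{i\ge1}\ i^{-1}E\log\|\mathbf A(Z_i)\cdots\mathbf A(Z_1)\|<0.\tag{1.4}$$
We observe the stationary solution. It need not have a finite variance.

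Let $\mathcal P$ be the set of pairs $(\theta,\mu)$ satisfying (1.2)–(1.4). With the weak topology for $\mu$, it is an open subset of the compact space $U\times\mathrm{Prob}[-K,K]$. For $\mathcal M\subset\mathcal P$, let $\mathcal M(d,C_0)$ consist of those $(\theta,\mu)\in\mathcal M$ for which
$$\operatorname{supp}\mu\text{ is covered by at most }C_0t^{-d}\text{ intervals of length }t,\quad\text{for all }0<t\le1.\tag{1.5}$$
Set
$$r_n(d)=n^{-1/2}\big(n^{-2}\log n\big)^{(1-d)/d}.$$

To define the estimator, let $c_0(u)=1/(1-b(1))$ and $\sum_{i\ge1}c_i(u)z^i=a(z)/(1-b(z))$. Put
$$w_k(u)=c_0(u)+\sum_{i\ge1}c_i(u)y_{k-i}^2,\qquad \hat w_k(u)=c_0(u)+\sum_{1\le i<k}c_i(u)y^2_{k-i}.$$
Then $w_k(\theta)=\sigma_k^2$, and the residuals are $\hat R_k(u)=\log y_k^2-\log\hat w_k(u)$. Let $m=\lfloor n/6\rfloor$, and let $I_1,I_2,I_3$ be the sets of integers in $(m,2m]$, $(3m,4m]$ and $(5m,6m]$. Fix constants $A\ge2$, $B\ge1$ and $0<\eta\le1/10$.

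In the first step we count near ties. With $\Psi(x)=\max(1-|x|,0)$, let
$$N(u,\delta)=\sum_{j\in I_1}\sum_{k\in I_2}\Psi\big((\hat R_j(u)-\hat R_k(u))/\delta\big).$$
Let $\mathcal D$ be the set of integer powers of 2 in $[n^{-A},1]$. Let $\hat\delta$ be the smallest $\delta\in\mathcal D$ with $\max_{u\in U}N(u,\delta)\ge B\log n$, or 1 if there is none. Let $\tilde u$ maximize $N(\cdot,\hat\delta)$, and put
$$\hat U=\{u\in U:N(u,\hat\delta)\ge(1-4\eta)N(\tilde u,\hat\delta)\},\qquad \hat\lambda=\hat\delta n^2/\log n .$$

The second step uses
$$H_\lambda(u)=\int\Big|\frac1m\sum_{k\in I_3}e^{\mathrm i\xi\hat R_k(u)}\Big|^2W_\lambda(\xi)\,d\xi,\qquad W_\lambda(\xi)=\lambda\min(1,|\lambda\xi|^{-3/2})\,\mathbf 1\{|\lambda\xi|\le n^{1/2}\}.$$
Let $U_\lambda$ be a fixed maximal $\eta\lambda n^{-1/2}$-separated subset of $U$. If $\operatorname{diam}\hat U\le2\hat\lambda n^{-1/2}$, we set $\hat\theta_n=\tilde u$. Otherwise $\hat\theta_n$ maximizes $H_{\hat\lambda}$ over $U_{\hat\lambda}$.

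The accuracy of $\hat\theta_n$ is controlled by a low quantile of the distance between two innovations:
$$\Delta_n(\mu)=\min\big\{t\ge n^{-A}:\ P\{|Z_1-Z_2|\le t\}\ge200Bn^{-2}\log n\big\}.$$

THEOREM 1.1. *Let $\mathcal M\subset\mathcal P$ be compact and let $A\ge2$. There are $\eta$ and $B$, depending only on $U$, $K$, $\mathcal M$ and $A$, such that*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{(\theta,\mu)\in\mathcal M}P\Big\{|\hat\theta_n-\theta|>x\,\frac{n^{3/2}\Delta_n(\mu)}{\log n}\Big\}=0.\tag{1.6}$$
*In particular, for every $2/A\le d<1$ and every $C_0$, we have $|\hat\theta_n-\theta|=O_P(r_n(d))$ uniformly on $\mathcal M(d,C_0)$.*

The signs of the $\varepsilon_k$ play no role in Theorem 1.1. The next result shows that $r_n(d)$, including its logarithmic factor, cannot be improved for any coordinate of $\theta$, even for symmetric innovations.

THEOREM 1.2. *Let $\mathcal M\subset\mathcal P$ be compact with nonempty interior, let $0<d<1$, and take $\varepsilon_0$ symmetric. If $C_0$ is large enough, there is $c>0$ such that, for every unit vector $v$,*
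$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{(\theta,\mu)\in\mathcal M(d,C_0)}P\{|T_n-v\cdot\theta|\ge c\,r_n(d)\}\ge\frac13 .$$
*The infimum is over all, possibly randomized, estimators based on $y_1,\dots,y_n$.*

This barrier is due to $\mu$ being unknown.

THEOREM 1.3. *Let $\mathcal M\subset\mathcal P$ be compact, $0<d<1$ and $C_0,A>0$. There are randomized estimators $\check\theta_n$, depending on $\mu$, such that*
$$\sup_{(\theta,\mu)\in\mathcal M(d,C_0)}P\{|\check\theta_n-\theta|>n^{-A}\}\to0.$$

The three theorems are proved in Section 4.

REMARK 1.1. In the regular setting of Drost and Klaassen (1997), not knowing the innovation law costs nothing asymptotically. On the classes of Theorem 1.2, it reduces an arbitrarily large rate exponent to $2/d-3/2$.

REMARK 1.2. Theorem 1.2 is a minimax statement. Its unfavorable laws depend on $n$, and a particular law may allow a faster rate. The estimator $\hat\theta_n$ uses unrounded data, and we make no claim about its computational cost. Our proofs use the boundedness in (1.3), and unbounded $Z_0$ is not covered.

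REMARK 1.3. The statistic $N$ is a version of the correlation sum of Grassberger and Procaccia (1983). Maximizing such sums of residuals is the minimum error entropy principle [Erdogmus and Principe (2002)]. Detecting fine structure by coincidences is familiar from uniformity testing [Paninski (2008)]. Lemma 3.2 is an analogue of the regularity theorem of Guivarc'h (1990) for products of random matrices. Lemma 4.3 uses the coupling method of Wu (2005), and Lemma 4.5 uses the truncated second moment method [cf. Ingster and Suslina (2003)].

## 2. Examples.

EXAMPLE 2.1. Let $\mu$ be any nondegenerate law on an affine copy of the middle-thirds Cantor set. Then (1.5) holds with $d=\log2/\log3$. For $A=4$, the error of $\hat\theta_n$ is $O_P(n^{-1.66})$, although neither the set nor the law is known. The Gaussian and two-sided exponential estimators of Berkes and Horváth (2004) have $\tau^2>0$ for these innovations, so their rate is exactly $n^{-1/2}$.

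EXAMPLE 2.2. Only a part of $\mu$ needs to be singular. If a set with the covering property (1.5) has mass $\pi>0$, then the Cauchy inequality gives
$$P\{|Z_1-Z_2|\le t\}\ge\pi^2t^d/C_0.\tag{2.1}$$
So (1.6) again gives the rate $r_n(d)$ when $A\ge2/d$. If $\mu$ has an atom, then $\Delta_n=n^{-A}$ for large $n$, and the error is $O_P(n^{3/2-A})$. Every $\mu$ satisfies (2.1) with $d=1$, so $\hat\theta_n$ is $n^{1/2}$-consistent on all of $\mathcal M$.

EXAMPLE 2.3. Let $k_n=\lfloor n^2/(1600B\log n)\rfloor$. Suppose that half of the mass of $\mu$ lies on at most $k_n$ intervals of total length $\lambda_n$. These can be covered by $2k_n$ intervals of length $\lambda_n/k_n$. Hence $\Delta_n\le\max(n^{-A},\lambda_n/k_n)$, and
$$|\hat\theta_n-\theta|=O_P\big(\lambda_nn^{-1/2}+n^{3/2-A}\big).$$
Thus the total length $\lambda_n$ plays the part that $\tau$ plays for quasi-likelihood estimators, even though there may be far more intervals than observations.

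**3. Preliminary results.** From now on $\mathcal M\subset\mathcal P$ is compact. The constants $c,C>0$ and $0<\rho<1$ may change from line to line. All bounds and all $o(1)$ terms are uniform in $(\theta,\mu)\in\mathcal M$ and $u\in U$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_s$ for the $L^s$ norm.

Let $G_k=\sup_{u\in U}|\nabla\log w_k(u)|$. Given $i\ge0$, we consider three ways of changing the remote past:

(a) replace $Z_j$, $j<-i$, by independent copies and recompute the process;

(b) put $\varepsilon_j=0$ for $j<-i$ and recompute the process;

(c) put $y_j=0$ for $j<-i$ and keep the later $y_j$.

A star marks quantities computed from the changed sequence. The first lemma is a uniform version of standard estimates [cf. Berkes, Horváth and Kokoszka (2003) and Francq and Zakoïan (2004)].

LEMMA 3.1. *There is $0<\kappa\le1$ such that $E|y_0|^{2\kappa}\le C$ and, in each of the cases* (a)–(c) *and for each fixed $0<\rho_1<1$,*
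$$E\,\Xi^\kappa\le C\rho^i,\qquad\text{where }\ \Xi=\sum_{j\ge1}\rho_1^j\,|y_{-j}^2-y_{-j}^{*2}|.\tag{3.1}$$
*For each fixed $s\ge1$ we have $\|G_0\|_s+\|G_0^*\|_s\le C$ and*
$$\Big\|\sup_u|\log w_0-\log w_0^*|\Big\|_s+\Big\|\sup_u|\nabla\log w_0-\nabla\log w_0^*|\Big\|_s\le C\rho^i.\tag{3.2}$$

PROOF. By (1.3) and (1.4), each point of $\mathcal M$ has $E\|\mathbf A(Z_j)\cdots\mathbf A(Z_1)\|^\kappa<1$ for some $j$ and $\kappa$. This persists in a neighborhood of the point. A finite cover, Jensen's inequality and submultiplicativity give one $\kappa$ with $E\|\mathbf A(Z_j)\cdots\mathbf A(Z_1)\|^\kappa\le C\rho^j$ for all $j$. Iterating the recursion for $\mathbf Y_k$, we see that $y^2$ and $y^{*2}$ have bounded moments of order $\kappa$, and that $E|y_{-j}^2-y^{*2}_{-j}|^\kappa\le C\rho^{i-j}$ for $j\le i$. This proves (3.1).

Since $b(1)\le\rho_0$, we have $c_j(u)\le C\rho^j$. For $j\ge1$, $c_j$ is a polynomial of degree at most $j$ with nonnegative coefficients, so $|\nabla c_j|\le Cjc_j$. As $w_0\ge1+c_jy_{-j}^2$,
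$$G_0\le C+C\sum_{j\ge1}j\min(1,\rho^jy_{-j}^2).$$
The inequality $\min(1,x)^s\le x^\kappa$ now bounds $\|G_0\|_s$, and likewise $\|G_0^*\|_s$. For a suitable $\rho_1$, both suprema in (3.2) are at most $C(1+G_0+G_0^*)\min(1,\Xi)$. So (3.2) follows from (3.1) and the Cauchy inequality. □

At a wrong parameter $u$, the innovation $Z_k$ is perturbed by
$$D_k(u)=\log w_k(\theta)-\log w_k(u),$$
which is independent of $Z_k$. We need this perturbation to destroy ties at every scale, although it may itself have a singular law. For this purpose we represent $w_k(\theta)$ and $w_k(u)$ through one invertible recursion.

Let $\sum_{j\ge0}e_jz^j=1/\{(1-\beta(z))(1-b(z))\}$, so that $e_0=1$ and $0\le e_j\le C\rho^j$. With $\nu=q+\max(p,q)$, put
$$X_k=\sum_{j\ge0}e_jy_{k-j}^2,\qquad S_k=(1,X_{k-1},\dots,X_{k-\nu})^T.$$
Then $w_k(\theta)=\ell^\theta S_k$ and $w_k(u)=\ell^uS_k$. The row vector $\ell^\theta$ consists of $c_0(\theta)$ followed by the coefficients of $z,\dots,z^\nu$ in $\alpha(z)(1-b(z))$. The vector $\ell^u$ is formed in the same way from $c_0(u)$ and $a(z)(1-\beta(z))$.

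The identity $y_k^2=e^{Z_k}w_k(\theta)$ is an affine recursion of order $\nu$ for $X_k$, with lag polynomial $(1-b(z))(1-\beta(z)-e^{Z_k}\alpha(z))$. By (1.2) and (1.3), the coefficients of this polynomial are bounded, and that of $z^\nu$ is bounded away from 0. Hence
$$S_{k+1}=\mathbf T(Z_k)S_k,\qquad\|\mathbf T(Z_k)\|+\|\mathbf T(Z_k)^{-1}\|\le C,\tag{3.3}$$
and the first row of $\mathbf T$ is $(1,0,\dots,0)$.

For a row vector $\ell$, let $\ell^\circ$ be $\ell$ with its first coordinate set to 0. Let $\ell_i=\ell\,\mathbf T(Z_{-1})\cdots\mathbf T(Z_{-i})$ and $\mathcal F_i=\sigma(Z_{-1},\dots,Z_{-i})$. Then $\ell S_0=\ell_iS_{-i}$, where $S_{-i}$ is independent of $\mathcal F_i$ and distributed as $S_0$. The same holds at finite stopping times.

By Lemma 3.1, $E|S_0|^\kappa\le C$. Case (b) of that lemma approximates $S_0$, uniformly in probability, by continuous functions of $\theta$, $u$ and finitely many $Z_j$. So the law of $S_0$ is weakly continuous in $(\theta,\mu,u)$.

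LEMMA 3.2. *There is $\gamma_1>0$ such that $P\{|\ell S_0|\le t|\ell|\}\le Ct^{\gamma_1}$ for all $\ell\ne0$ and $t>0$.*

PROOF. Let $\ell^\circ\neq0$, and let $j$ be the smallest lag for which $X_{-j}$ has a nonzero coefficient in $\ell S_0$. Then $\ell S_0$ is a nonzero multiple of $e^{Z_{-j}}\sigma_{-j}^2$ plus a function of earlier innovations. By (1.3), it is not constant. Compactness and weak continuity therefore give, for an independent copy $S_0'$ of $S_0$,
$$P\{|\ell(S_0-S_0')|>c|\ell^\circ|\}\ge c\qquad\text{whenever }\ell^\circ\ne0.\tag{3.4}$$

We draw two consequences. First, under change (a) we have $\ell(S_0-S_0^*)=\ell_i(S_{-i}-S_{-i}^*)$, and the three vectors on the right are independent. So (3.1) and (3.4) yield
$$E|\ell_i^\circ|^\kappa\le C\rho^i|\ell^\circ|^\kappa.\tag{3.5}$$
Second, $P\{\ell S_0=0\}\le(1-c)^{1/2}$ for every $\ell\neq0$. Since $\ell_i\ne0$ by (3.3), the same bound holds for $P\{\ell S_0=0\mid\mathcal F_i\}$. Lévy's zero–one law gives $P\{\ell S_0=0\}=0$. By compactness again,
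$$\sup_{|\ell|=1}P\{|\ell S_0|\le t\}\to0\qquad\text{uniformly as }t\to0.\tag{3.6}$$

Let $V(\ell)=(|\ell^\circ|/|\ell|)^\kappa\le1$. Choose $i_1$ so that $C\rho^{i_1}\le1/4$ in (3.5). The form of the first row of $\mathbf T$ gives $|\ell_{i_1}-\ell|\le C|\ell^\circ|$. Thus there is $v_0>0$ such that $V(\ell)\le v_0$ implies $|\ell_{i_1}|\ge|\ell|/2$, and hence $EV(\ell_{i_1})\le V(\ell)/2$.

For $|\ell|=1$ we have $|\ell_i|\ge|\ell S_0|/|S_{-i}|$. By (3.6), this is bounded away from 0 in probability, uniformly in $i$ and $\ell$. Together with (3.5), this gives $\sup_\ell EV(\ell_i)\to0$. So there is $i_2$ such that $EV(\ell_{i_2})\le V(\ell)/2$ whenever $V(\ell)>v_0$.

Starting from $\ell$, perform $j$ rounds, each of $i_1$ or $i_2$ steps according to the current value of $V$. At the resulting stopping time $\tau$, we have $EV(\ell_\tau)\le2^{-j}$ and $|\ell_\tau|\ge C^{-j}|\ell|$. If $|\ell_\tau^\circ||S_{-\tau}|\le|\ell_\tau|/4$, then $|\ell S_0|\ge|\ell_\tau|/2$. By Markov's inequality,
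$$P\{|\ell S_0|<C^{-j}|\ell|/2\}\le4^\kappa\,EV(\ell_\tau)\,E|S_0|^\kappa\le C2^{-j}.$$
As $j$ is arbitrary, the lemma follows. □

Let $\chi_u(\xi)=E\exp(\mathrm i\xi D_0(u))$.

LEMMA 3.3. *There are $0<\gamma\le1$ and $0<c_*\le1$ such that, for $r=|u-\theta|>0$, $t>0$ and $\xi\in\mathbb R$,*
$$\sup_xP\{|D_0(u)-x|\le t\}\le C(t/r)^\gamma,\tag{3.7}$$
$$c_*\min(1,\xi^2r^2)\le1-|\chi_u(\xi)|^2\le C\min(1,\xi^2r^2).\tag{3.8}$$

PROOF. Write $\bar\ell=\ell/|\ell|$ and $\vartheta(\ell,\ell')=|\bar\ell-\bar\ell'|$. We first show that
$$\vartheta(\ell^\theta,\ell^u)\ge cr.\tag{3.9}$$
Both vectors have norms between $c$ and $C$. Let $s=|\ell^u|/|\ell^\theta|$ and $\zeta=|\ell^u-s\ell^\theta|$, so that $\zeta\le C\vartheta(\ell^\theta,\ell^u)$. We have
$$a(1-\beta)-s\alpha(1-b)=(a-s\alpha)(1-\beta)+s\alpha(b-\beta).$$
Consider the linear map $(f,g)\mapsto f(1-\beta)+\alpha g$ on polynomials without constant term, of degrees at most $p$ and $q$. If the image is 0, then $1-\beta$ divides $g$ by (1.2), which forces $g=0$ and $f=0$. So the map is injective, and by compactness $|a-s\alpha|+|b-\beta|\le C\zeta$. The first coordinate of $\ell^u-s\ell^\theta$ then gives $|s-1|\le C\zeta$. This proves (3.9).

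Next let $\ell S_0$ and $\ell'S_0$ be a.s. positive, with $\vartheta=\vartheta(\ell,\ell')>0$. Put $Y=\log(\bar\ell S_0/\bar\ell'S_0)$. If $|Y-x|\le t\vartheta$ with $t\le1/2$, then $|(\bar\ell-e^x\bar\ell')S_0|\le Ct\vartheta|S_0|$. Also $|\bar\ell-e^x\bar\ell'|\ge\vartheta/2$. Separating the event $|S_0|>t^{-1/2}$ and using Lemma 3.2, we obtain
$$\sup_xP\{|Y-x|\le t\vartheta\}\le Ct^\gamma\tag{3.10}$$
for some $0<\gamma\le1$. Together with (3.9), this gives (3.7).

We also have $|Y|/\vartheta\le|S_0|/\min(\bar\ell S_0,\bar\ell'S_0)$, and the right side is uniformly tight by Lemma 3.2. Hence, for an independent copy $Y'$, the event $c\vartheta\le|Y-Y'|\le C\vartheta$ has probability at least $1/2$. It follows that, for some constant $t_0>0$,
$$|Ee^{\mathrm i\xi Y}|^2=E\cos\xi(Y-Y')\le1-c\xi^2\vartheta^2\qquad\text{if }|\xi|\vartheta\le t_0.\tag{3.11}$$

Let $\vartheta_i=\vartheta(\ell_i^\theta,\ell_i^u)$. By (3.3), $\vartheta_{i+1}\ge c\vartheta_i$. Given $\mathcal F_i$, the variable $D_0(u)$ is a constant plus a variable of the form $Y$ with $\vartheta=\vartheta_i$. By martingale convergence, its conditional law tends a.s. to a point mass. In view of (3.10), $\vartheta_i\to0$ a.s.

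Let $\tau$ be the first $i\ge0$ with $|\xi|\vartheta_i\le t_0$. Then $|\xi|\vartheta_\tau\ge c\min(1,|\xi|r)$. Applying (3.11) conditionally on $\mathcal F_\tau$ gives the lower bound in (3.8). The upper bound follows from $1-|\chi_u|^2\le\xi^2ED_0^2$ and $|D_0|\le rG_0$. □

## 4. Proofs.

Let $L=\lceil\log^2n\rceil$. For $k\in I_1\cup I_2$, compute $D_k^*(u)$ from $Z_{k-1},\dots,Z_{k-L}$ and an independent copy of the earlier past, with a new copy for each $k$. For $k\in I_3$, compute $D_k^*(u)$ after replacing $(Z_j)_{j\le4m}$ by one further independent copy. Put $R_k^*(u)=Z_k+D_k^*(u)$.

The starred residuals of the three blocks are independent. They are $L$-dependent on $I_1\cup I_2$. On $I_3$ they have the joint law of the stationary sequence $Z_k+D_k(u)$. By Lemma 3.1, for each fixed $s$,
$$P\Big\{\max_k\sup_u|\hat R_k(u)-R_k^*(u)|\le n^{-s},\ \ \max_k\sup_u|\nabla R_k^*(u)|\le n\Big\}\to1,\tag{4.1}$$
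where $k$ runs over the three blocks. Let $N^*$ and $H_\lambda^*$ be the statistics computed from the $R_k^*$. On the event in (4.1) with $s=A+4$, we have $|N-N^*|\le1$ for $\delta\in\mathcal D$, and $|H_\lambda-H_\lambda^*|=o(1/n)$ for $\lambda\ge n^{-A}$.

Let $\varphi$ be the characteristic function of $\mu$. The Fourier transform of $\Psi$ satisfies $0\le\hat\Psi\le1$, and
$$\Lambda(u,\delta):=EN^*(u,\delta)=\frac{m^2\delta}{2\pi}\int\hat\Psi(\delta\xi)|\varphi(\xi)|^2|\chi_u(\xi)|^2\,d\xi\ \le\ \Lambda(\theta,\delta)=:\Lambda(\delta).\tag{4.2}$$
For a partition of the line into intervals $F$ of length $\delta/2$, we have $\sum_F\mu(F)^2\le2\Lambda(\delta)/m^2$. Consequently
$$\pi_0:=\sup_xP\{|Z_0-x|\le\delta\}\le C\Lambda(\delta)^{1/2}/m.\tag{4.3}$$

LEMMA 4.1. *With probability tending to 1, $N(\theta,\delta)\ge(1-\eta)\Lambda(\delta)$ for all $\delta\in\mathcal D$ with $\Lambda(\delta)\ge(B/2)\log n$.*

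PROOF. Since $R_k^*(\theta)=Z_k$, (4.3) gives
$$\operatorname{Var}N^*(\theta,\delta)\le\Lambda(\delta)(1+2m\pi_0)\le C\Lambda(\delta)^{3/2}.$$
So $N^*(\theta,\delta)<(1-\eta/3)\Lambda(\delta)$ has probability at most $C\Lambda(\delta)^{-1/2}$. Group the $\delta$'s according to the integer part of $\log\Lambda(\delta)/\log(1+\eta/3)$. Both $N^*(\theta,\delta)$ and $\Lambda(\delta)$ are nondecreasing in $\delta$, so it suffices to use this bound for the smallest $\delta$ in each group. The probabilities add up to $O((\log n)^{-1/2})$. □

LEMMA 4.2. *Given $A$ and $\eta$, let $B$ be large enough. Then, with probability tending to 1,*
$$N(u,\delta)\le\Lambda(u,\delta)+\eta\max\{\Lambda(\delta),B\log n\}$$
*for all $\delta\in\mathcal D$ and $u\in U$ with $|u-\theta|\ge n\delta$.*

PROOF. Put $\bar\Lambda=\max\{\Lambda(\delta),B\log n\}$ and $\Gamma=(p+q)(A+4)+1$. On the event in (4.1), moving $u$ by $n^{-A-4}$ changes $N^*(u,\delta)$ by $O(1)$. By Lemma 3.1, the same is true of $\Lambda(u,\delta)$. By a union bound over a net, it is enough to prove that
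$$P\{N^*(u,\delta)>\Lambda(u,\delta)+\eta\bar\Lambda/2\}=O(n^{-\Gamma})\tag{4.4}$$
for fixed $\delta$ and $u$ with $|u-\theta|\ge n\delta/2$. We drop the argument $u$ from $R_k^*$.

Let $\pi_1=\sup_xP\{|R_k^*-x|\le\delta\}$. If $Z_k\in F$, this event confines $D_k^*$ to an interval of length $5\delta/2$, and these intervals have bounded overlap as $F$ varies. The Cauchy inequality and (3.7) give
$$m\pi_1\le C\bar\Lambda^{1/2}n^{-\gamma/2}.\tag{4.5}$$

Cut $I_1$ and $I_2$ into segments of $L$ consecutive integers, the last ones possibly shorter. Within a block, the odd-numbered segments are independent, and so are the even-numbered ones. For a segment $J\subset I_2$, let
$$Y_J=\sum_{k\in J}\sum_{j\in I_1}\Psi((R_j^*-R_k^*)/\delta).$$
We claim that there is $h_0$, not depending on $B$, such that
$$P\{Y_J>h\}=O(n^{-\Gamma-1}),\qquad\text{where }h=h_0\bar\Lambda/(B\log n)\ge h_0.\tag{4.6}$$

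We have $Y_J\le Y'Y''$. Here $Y'$ counts the $j\in I_1$ for which $R_j^*$ is within $\delta$ of $\{R_k^*:k\in J\}$, and $Y''$ is the largest number of $R_k^*$, $k\in J$, in one interval of length $2\delta$. Consider the residuals along any increasing sequence of indices. Given the preceding ones, the next falls in a prescribed interval of length $2\delta$ with probability at most $\pi_0$, because it contains a new independent summand $Z$. The probability is at most $\pi_1$ if the index is the first one or exceeds its predecessor by more than $L$. Thus, for each integer $s\geq2$,
$$E\binom{Y'}{s}\le(Lm\pi_1+L^2\pi_0)^s,\qquad P\{Y''\ge s\}\le L^s(2\pi_0)^{s-1}.\tag{4.7}$$

If $\bar\Lambda\le n^{\gamma/2}$, then (4.3) and (4.5) make both bounds $O(n^{-\Gamma-1})$ for some $s=s(\Gamma,\gamma)$. In this case (4.6) holds with $h_0=s^2$. If $\bar\Lambda>n^{\gamma/2}$, the first bound in (4.7) gives $P\{Y'>\bar\Lambda^{2/3}\}\le C_s(L^2\bar\Lambda^{-1/6})^s$ for every $s$. Since $Y''\le L$ and $L\bar\Lambda^{2/3}\le h$ for large $n$, (4.6) holds again.

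By Bernstein's inequality, independent variables in $[0,h']$ with total mean at most $2\bar\Lambda$ have a sum exceeding its mean by $\eta\bar\Lambda/8$ with probability at most $\exp(-c\eta^2\bar\Lambda/h')$. Here $c$ is an absolute constant. We apply this separately to the odd and the even segments of each block.

The conditional mean of $N^*$ given the first block has the form $\sum_{j\in I_1}g(R_j^*)$ with $0\le g\le m\pi_1$. Its segment sums are at most $Lm\pi_1=o(\bar\Lambda/\log n)$. So it is at most $\Lambda(u,\delta)+\eta\bar\Lambda/4$, except with probability $O(n^{-\Gamma})$. Given such a first block, $\sum_J\min(Y_J,h)$ exceeds its conditional mean by $\eta\bar\Lambda/4$ with probability at most $2\exp(-c\eta^2B\log n/h_0)$. For large $B$ this is $O(n^{-\Gamma})$. Together with (4.6), this proves (4.4). □

LEMMA 4.3. *Let $\eta$ be small enough and $x_0\ge1$. Suppose that $\lambda\ge n^{-A}$ is nonrandom and*
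$$\lambda\int_{1\le|\lambda\xi|\le n^{1/2}}|\varphi(\xi)|^2\,d\xi\ge1.\tag{4.8}$$
*Let $u_0$ be a point of $U_\lambda$ nearest to $\theta$. With probability at least $1-C/x_0-o(1)$, uniformly in $\lambda$,*
$$H^*_\lambda(u_0)-H_\lambda^*(u)\ge c_*/(4n)\qquad\text{for all }u\in U_\lambda\text{ with }|u-\theta|\ge x_0\lambda n^{-1/2}.$$

PROOF. Define the nondecreasing function
$$\Phi(r)=\int W_\lambda(\xi)|\varphi(\xi)|^2\min(1,\xi^2r^2)\,d\xi.$$
Write $r=|u-\theta|=x\lambda n^{-1/2}$. By (4.8) and the form of $W_\lambda$,
$$n\Phi(r)\ge\min(x^2,n^{1/4}),\qquad\Phi(\eta\lambda n^{-1/2})=\eta^2\Phi(\lambda n^{-1/2}).\tag{4.9}$$

Let $\mathcal E_u(\xi)=m^{-1}\sum_{k\in I_3}e^{\mathrm i\xi R_k^*(u)}-\varphi(\xi)\chi_u(\xi)$. For each fixed $s\ge2$, independence gives $\|\mathcal E_\theta\|_s\le Cn^{-1/2}$. The difference $\mathcal E_u-\mathcal E_\theta$ is distributed as the centered average of the stationary variables $e^{\mathrm i\xi Z_k}(e^{\mathrm i\xi D_k(u)}-1)$. These have $L^s$ norm at most $C\min(1,|\xi|r)$. By the gradient bound in (3.2), resampling the innovations beyond lag $i$ changes them by at most $C\min(1,|\xi|r\rho^i)$ in $L^s$. We decompose each variable into martingale differences over the lags, apply Burkholder's inequality at each lag, and sum. This gives
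$$\|\mathcal E_u(\xi)-\mathcal E_\theta(\xi)\|_s\le Cn^{-1/2}\min(1,|\xi|r)\log(e+|\xi|r).$$

Expanding the squares, we get
$$H_\lambda^*(u)-H^*_\lambda(\theta)=-\int W_\lambda|\varphi|^2(1-|\chi_u|^2)+\zeta(u),\tag{4.10}$$
where
$$|\zeta(u)|\le\int W_\lambda\Big\{2|\varphi||\chi_u-1||\mathcal E_u|+2|\varphi||\mathcal E_u-\mathcal E_\theta|+|\mathcal E_u|^2+|\mathcal E_\theta|^2\Big\}.$$
We have $|\chi_u-1|\le C\min(1,|\xi|r)$ and $\int W_\lambda\log^2(e+|\xi|r)\le Cl^2$, where $l=\log(e+r/\lambda)$. The Minkowski and Cauchy inequalities give
$$\|\zeta(u)\|_s\le C\{l(\Phi(r)/n)^{1/2}+l^2/n\}.\tag{4.11}$$
Here $l\le C$ if $x\le n^{1/2}$, and always $l\le C\log n$. By (4.9), for $x\ge1$,
$$P\{|\zeta(u)|>c_*\Phi(r)/4\}\le C\min(x,n^{1/10})^{-s}.$$

For $X\geq1$, the set $U_\lambda$ has at most $CX^{p+q}$ points with $x\le X$, and its size is bounded by a power of $n$. For large $s$, these probabilities therefore add up to at most $C/x_0+o(1)$ over the points with $x\ge x_0$. By (4.11), also $|\zeta(u_0)|\le c_*\Phi(x_0\lambda n^{-1/2})/4$, except with probability $C/x_0+o(1)$. Outside these events, (3.8), (4.9) and (4.10) give
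$$H_\lambda^*(u_0)-H_\lambda^*(u)\ge(c_*/2-C\eta^2)\Phi(r)\qquad\text{for }x\ge x_0,$$
where $C$ is the constant in (3.8). Since $\Phi(r)\ge1/n$, the lemma follows for small $\eta$. □

PROOF OF THEOREM 1.1. Choose $\eta\le c_*/14$ as in Lemma 4.3, and then $B$ as in Lemma 4.2. We work on the events of (4.1) and Lemmas 4.1 and 4.2.

For large $n$ we have $\Delta_n\le1/4$, and $\Lambda(\delta)\ge2B\log n$ whenever $\delta\ge2\Delta_n$. By Lemma 4.1, $\hat\delta\le4\Delta_n$ and $N(\tilde u,\hat\delta)\ge B\log n$. So it suffices to show that $|\hat\theta_n-\theta|=O_P(\hat\lambda n^{-1/2})$. Note that $n\hat\delta\le\hat\lambda n^{-1/2}$.

Suppose that some $u\in\hat U$ has $|u-\theta|\ge n\hat\delta$. Then
$$\Lambda(\hat\delta)\ge(B/2)\log n,\tag{4.12}$$
since otherwise Lemma 4.2 would give $N(u,\hat\delta)<(1/2+\eta)B\log n\le(1-4\eta)B\log n$. Lemmas 4.1 and 4.2 now yield
$$(1-5\eta)\Lambda(\hat\delta)\le N(u,\hat\delta)\le\Lambda(u,\hat\delta)+2\eta\Lambda(\hat\delta).\tag{4.13}$$

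First let $\operatorname{diam}\hat U\le2\hat\lambda n^{-1/2}$. If $|\tilde u-\theta|<n\hat\delta$, we are done. Otherwise (4.13) gives $N(\tilde u,\hat\delta)\le(1+2\eta)\Lambda(\hat\delta)$. Then $\theta\in\hat U$ by Lemma 4.1, and so $|\tilde u-\theta|\le2\hat\lambda n^{-1/2}$.

Now let $\operatorname{diam}\hat U>2\hat\lambda n^{-1/2}$. Some $u\in\hat U$ has $|u-\theta|>\hat\lambda n^{-1/2}$, and (4.13) gives $\Lambda(\hat\delta)-\Lambda(u,\hat\delta)\le7\eta\Lambda(\hat\delta)$. By (3.8) and (4.2), the frequencies with $|\hat\lambda\xi|>n^{1/2}$ contribute at most the fraction $7\eta/c_*\le1/2$ of $\Lambda(\hat\delta)$. By (4.12),
$$\hat\lambda\int_{|\hat\lambda\xi|\le n^{1/2}}|\varphi|^2\ge\frac{\pi Bn^2}{2m^2}\ge3.$$
The range $|\hat\lambda\xi|<1$ contributes at most 2, so $\hat\lambda$ satisfies (4.8). As $\hat\lambda$ is independent of the starred third block, Lemma 4.3 applies conditionally on $\hat\lambda$. Hence the probability that we are in this case and $|\hat\theta_n-\theta|\ge x_0\hat\lambda n^{-1/2}$ is at most $C/x_0+o(1)$. This proves (1.6).

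On $\mathcal M(d,C_0)$ with $A\ge2/d$, (2.1) gives $\Delta_n\le C(n^{-2}\log n)^{1/d}$, which proves the last assertion. □

We now construct the laws for Theorem 1.2. The interior of $\mathcal M$ contains a pair $(\theta_0,\mu_0)$ such that $\theta_0$ is interior to $U$ and $\mu_0$ has finitely many atoms $z_1,\dots,z_{n_0}\in(-K,K)$ and no other mass. Put $\theta_t=\theta_0+tv$. For a small constant $0<c_1<1$, let
$$M=\lceil n^2/(c_1\log n)\rceil,\qquad\delta=M^{-1/d},\qquad\lambda=M\delta=\delta^{1-d}.$$
Then $\lambda n^{-1/2}$ has the exact order $r_n(d)$.

Let $f_0$ be a density supported by $[0,1]$ whose square root is smooth on $\mathbb R$. Let $f$ be the convolution of $\mu_0$ with $\lambda^{-1}f_0(\cdot/\lambda)$. Cut each $[z_j,z_j+\lambda)$ into $M$ cells of length $\delta$, called cells of level 0. Cells of level $i$ are the halves of cells of level $i-1$. Let $\bar f$ be obtained by averaging $f$ over each cell of level 0.

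At each level $i\geq1$ with $\lfloor di\rfloor=\lfloor d(i-1)\rfloor$, we select one half of every cell of level $i-1$ by an independent fair coin. Let $g^{(i)}(z)$ be the product, over all such levels up to $i$, of twice the indicator that $z$ lies in a selected half. Outside the cells put $g^{(i)}=1$. Let $\mu^{(i)}$ have density $\bar fg^{(i)}$, and let $\mu^{(\infty)}$ be the weak limit. In each cell of level 0, exactly $2^{\lfloor di\rfloor}$ cells of level $i$ survive, and they share the mass equally. Hence
$$\mu^{(\infty)}(F)=\mu^{(i)}(F)\le CM^{-1}2^{-di}\qquad\text{for every cell }F\text{ of level }i.\tag{4.14}$$

For $\delta\le t\le1$, the support of $\mu^{(\infty)}$ is covered by $n_0(1+\lambda/t)\le2n_0t^{-d}$ intervals of length $t$. For $\delta2^{-i}\le t<\delta2^{1-i}$ with $i\ge1$, it is covered by $n_0M2^{di}\le2n_0t^{-d}$ such intervals. So (1.5) holds for $C_0\ge2n_0$. All the laws just defined are within Wasserstein distance $\lambda\to0$ of $\mu_0$. Paired with $\theta_t$, $0\le t\le\lambda$, they belong to $\mathcal M$ for large $n$.

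Let $x_k=\log y_k^2$. Let $Q_t^{s,i}$ be the law of $(x_1,\dots,x_n)$, averaged over the coins, when the parameter is $\theta_t$, the $Z_k$ have law $\mu^{(i)}$ for $k>-s$, and $\varepsilon_k=0$ for $k\le-s$. The stationary model corresponds to $Q_t^{\infty,\infty}$. Its infinite past determines $\mu^{(\infty)}$, so we must check that this information does not reach the data through the initial volatility. Let $i_0$ be the smallest integer with $2^{di_0}\ge\log^2n$, and write $\|P-Q\|=\sup_F|P(F)-Q(F)|$.

LEMMA 4.4. *Uniformly in $0\le t\le\lambda$, we have $\|Q_t^{\infty,\infty}-Q_t^{n,i_0}\|\to0$.*

PROOF. The level-$i$ cells of the $s+n$ innovations have the same joint law under $\mu^{(i)}$ and $\mu^{(\infty)}$. If these cells are distinct, the positions inside them are independent and uniform in both mixtures. By (4.14),
$$\|Q_t^{s,i}-Q_t^{s,\infty}\|\le C(s+n)^2M^{-1}2^{-di}.\tag{4.15}$$

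Let $s\ge n$ and $i=\lceil(3/d)\log_2s\rceil$. To compare $Q_t^{s,i}$ with $Q_t^{2s,i}$, use the same innovations in both models and condition on $Z_{-2s+1},\dots,Z_0$. The conditional density $h$ of $(Z_1,\dots,Z_n)$ is constant on products of cells of level $i$.

In each model, the map from $x$ to $(Z_1,\dots,Z_n)$ is triangular with Jacobian 1. So the conditional density of $x$ is $h$ composed with this map. The two maps differ in each coordinate by at most $\Xi$, a function of the conditioning variables with $E\Xi^\kappa\le C\rho^s$ by (3.1). The two densities therefore agree unless some $Z_k$ is within $\Xi$ of an endpoint of its cell of level $i$. Thus
$$\|Q_t^{s,i}-Q_t^{2s,i}\|\le E\min(1,2n2^i\Xi/\delta)\le C/s,$$
because $n2^i/\delta$ is bounded by a power of $s$.

With (4.15), this gives $\|Q_t^{s,\infty}-Q_t^{2s,\infty}\|\le C/s$. Along $s=n,2n,4n,\dots$, the laws $Q_t^{s,\infty}$ are thus Cauchy in total variation. By Lemma 3.1 their weak limit is $Q_t^{\infty,\infty}$. Hence $\|Q_t^{n,\infty}-Q_t^{\infty,\infty}\|\le C/n$. It remains to apply (4.15) with $s=n$ and $i=i_0$. □

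In the model $Q_t^{n,i_0}$ we now reveal all $2n$ generated values and renumber them $x_1,\dots,x_{2n}$. Call their law $Q_t$. In this numbering, $x_k=Z_k+m_k(t)$, where $m_k(t)=\log\hat w_k(\theta_t)$ is a function of $x_1,\dots,x_{k-1}$. Let $P_t$ and $\bar P_t$ be the corresponding laws when the $Z_k$ are independent with densities $f$ and $\bar f$.

We have $\int|f-\bar f|\le C/M$. The score of $P_t$ is a sum of $2n$ martingale differences, each with variance at most $C\lambda^{-2}$ by Lemma 3.1. Integrating the resulting bound for the derivative of the square root of the density, we obtain
$$\|P_t-\bar P_t\|\le Cn/M,\qquad\|P_t-P_{t'}\|\le Cn^{1/2}|t-t'|/\lambda.\tag{4.16}$$

A single $Q_t$ need not be close to $P_t$. The next lemma shows that averaging over a short range of parameters hides the difference.

LEMMA 4.5. *Let $0\le t_0\le\lambda/2$ and $\mathcal T=\{t_0+j\delta n^{1/4}:j\in\mathbb Z,\ 0\le j<n^{1/4}\}$. Let $\bar Q_{t_0}$ be the average of $Q_t$ over $t\in\mathcal T$. Then*
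$$\|\bar Q_{t_0}-P_{t_0}\|\le Cc_1^{1/2}+o(1),$$
*where $C$ does not depend on $c_1$.*

PROOF. We have $dQ_t=\mathcal L_t\,d\bar P_t$, where
$$\mathcal L_t=E_{\rm coins}\prod_{k\le2n}g^{(i_0)}(x_k-m_k(t)).$$
When $\mathcal L_t>0$, each selecting level $i\le i_0$ contributes to $\log_2\mathcal L_t$ the amount $2n$ minus the number of occupied cells of level $i-1$. This amount is nonnegative and is at most the number of pairs sharing such a cell. By (4.14), $E_{Q_t}\log\mathcal L_t\le Cn^2/M\le Cc_1\log n$. Markov's inequality gives
$$Q_t\{\mathcal L_t>n^{\gamma/20}\}\le Cc_1.$$

Let $\tilde{\mathcal L}_t=\mathcal L_t\mathbf 1\{\mathcal L_t\le n^{\gamma/20}\}$, and let $\bar{\mathcal L}$ be its average over $\mathcal T$. By (4.16), all $P_t$ and $\bar P_t$ with $t\in\mathcal T$ are within $n^{-1/2}$ of $P_{t_0}$. Therefore, uniformly over events $F$,
$$E_{P_{t_0}}\bar{\mathcal L}\ge1-Cc_1-o(1),\qquad\bar Q_{t_0}(F)\ge E_{P_{t_0}}(\bar{\mathcal L}\mathbf 1_F)-o(1).\tag{4.17}$$
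We shall prove that, uniformly over distinct $t,t'\in\mathcal T$,
$$E_{P_t}\tilde{\mathcal L}_t\tilde{\mathcal L}_{t'}\le1+o(1).\tag{4.18}$$
Replacing $P_t$ by $P_{t_0}$ in (4.18) costs at most $n^{\gamma/10-1/2}$. The diagonal terms contribute at most $n^{\gamma/10-1/4}$ to $E_{P_{t_0}}\bar{\mathcal L}^2$. So (4.17) and (4.18) imply $E_{P_{t_0}}(\bar{\mathcal L}-1)^2\le Cc_1+o(1)$, and the second part of (4.17) then gives the lemma.

To prove (4.18), write $\mathcal L_t=\prod_k\psi_k$. Here $\psi_k$ is the ratio of the coin expectations of the first $k$ and the first $k-1$ factors, and $\psi_k=1$ if the denominator vanishes. As a function of $x_k-m_k(t)$, $\psi_k$ lies in $[0,2^{i_0}]$ and has average 1 on each cell of level 0. It equals 1 outside the cells of level 0 occupied by $x_j-m_j(t)$, $j<k$. Define $\psi_k'$ in the same way for $t'$, and expand
$$\psi_k\psi_k'=1+(\psi_k-1)+(\psi_k'-1)+(\psi_k-1)(\psi'_k-1).$$

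Under $P_t$, the conditional density of $x_k$ is a translate of $f$. It is bounded by $C/\lambda$ and has Lipschitz constant $C/\lambda^2$. Each linear term thus has conditional mean at most $Cn\delta^2/\lambda^2=Cn/M^2$.

Put $\tilde D_k=m_k(t)-m_k(t')$. The last term is supported by a set of length at most $2\delta J_k$, where
$$J_k=\#\{(j,j'):\ j,j'<k,\ |Z_j-Z_{j'}+\tilde D_k-\tilde D_{j'}|\le2\delta\}.$$
Hence the conditional mean of $\psi_k\psi_k'$ is at most $1+\Omega_k$, where $\Omega_k=Cn/M^2+C4^{i_0}J_k/M$ is predictable. With $\Omega=\sum_k\Omega_k$, successive conditioning gives $E_{P_t}\mathcal L_t\mathcal L_{t'}e^{-\Omega}\le1$. Since $1-e^{-\Omega}\le\Omega$,
$$E_{P_t}\tilde{\mathcal L}_t\tilde{\mathcal L}_{t'}\le1+n^{\gamma/10}E_{P_t}\Omega.\tag{4.19}$$

It remains to bound $EJ_k$. Since $|t-t'|\le\delta n^{1/2}$, Lemma 3.1 gives $P\{|\tilde D_j|>\delta n^{3/4}\}\le Cn^{-2}$. Also $P\{|Z_j-Z_{j'}|\le4\delta n^{3/4}\}\le Cn^{3/4}/M$ for $j\ne j'$. So the pairs with $j\ne j'$ contribute $O(n^{3/4}\log n)$.

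A pair with $j=j'$ is counted if $|\tilde D_k-\tilde D_j|\le2\delta$. Let $k-j>n^{1/2}$. Compute the stationary variable $D_k(\theta_{t'})$, for the true parameter $\theta_t$, from $Z_{j+1},\dots,Z_{k-1}$ and an independent earlier past. It is independent of $\tilde D_j$. By (3.2), it is within $\delta$ of $\tilde D_k$, except with probability $C\rho^{\sqrt n}/\delta$. As $|t-t'|\ge\delta n^{1/4}$, (3.7) gives
$$P\{|\tilde D_k-\tilde D_j|\le2\delta\}\le Cn^{-\gamma/4}.$$
At most $n^{1/2}$ other values of $j$ remain. Altogether $EJ_k\le Cn^{1-\gamma/5}$.

Both $4^{i_0}$ and $n^2/M$ are bounded by powers of $\log n$. So $E\Omega\le n^{-\gamma/6}$ for large $n$, and (4.18) follows from (4.19). □

PROOF OF THEOREM 1.2. Let $t_*=c_1\lambda n^{-1/2}$, and apply Lemma 4.5 with $t_0=0$ and $t_0=t_*$. By (4.16), $\|P_0-P_{t_*}\|\le Cc_1$. For small $c_1$ and large $n$, we thus have $\|\bar Q_0-\bar Q_{t_*}\|\le1/4$.

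By Lemma 4.4, we obtain two priors on $\mathcal M(d,C_0)$ under which the stationary laws of $(x_1,\dots,x_n)$ are at distance at most $1/4+o(1)$. The signs of the $y_k$ are independent fair signs and do not change this distance. The values of $v\cdot\theta$ under the two priors are separated by at least $t_*-\delta n^{1/2}>2t_*/3$.

An estimator with error less than $t_*/3$ identifies the prior. Any test between the priors has error probabilities adding up to at least $3/4-o(1)$. So, under one of the priors, $|T_n-v\cdot\theta|\ge t_*/3$ has probability at least $3/8-o(1)$. Since $t_*/3\ge cr_n(d)$, the theorem follows. □

PROOF OF THEOREM 1.3. Now let $\delta=n^{-(A+1)/(1-d)}$. Let $V_k$ be auxiliary independent variables with density $\Psi$, and let $f_\delta$ be the known density of $Z_k+\delta V_k$. It has Lipschitz constant $\delta^{-2}$, and by (1.5) its support has length at most $3C_0n^{-A-1}$. Let $I$ consist of the multiples of $L+1$ in $I_1$. Define $\check\theta_n$ as a maximizer of
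$$\Pi(u)=\prod_{k\in I}f_\delta(\hat R_k(u)+\delta V_k)$$
over a $\delta^2n^{-5}$-net of $U$ of polynomial size. Put $\Pi_0=\prod_{k\in I}f_\delta(Z_k+\delta V_k)$. We work on the event in (4.1), with $s$ so large that $n^{-s}\le\delta^2n^{-4}$.

With probability tending to 1, all factors of $\Pi_0$ are at least $n^{-2}$. At the point of the net nearest to $\theta$, the factors of $\Pi$ differ from them by at most $2n^{-4}$. So $\Pi\ge\Pi_0/2$ at that point.

Let $g=f_\delta^{1/2}$. Then $\int g^2=1$ and $|\hat g|^2\le(\int g)^2\le3C_0n^{-A-1}$, so the integral of $|\hat g|^2$ over $|\xi|\le n^A$ is $O(1/n)$. If $|u-\theta|>n^{-A}$, then (3.8) gives, for large $n$,
$$E\int g(x)g(x+D_0(u))\,dx\le\frac1{2\pi}\int|\hat g|^2|\chi_u|\le1-c.$$
Also $\Pi(u)\le\Pi^*(u):=\prod_{k\in I}\{f_\delta(R_k^*(u)+\delta V_k)+n^{-4}\}$. The factors of $\Pi^*(u)/\Pi_0$ are independent, so
$$E\{\Pi^*(u)/\Pi_0\}^{1/2}\le\Big(1-c+n^{-2}\int g\Big)^{|I|}\le\exp(-c'n/L)$$
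for some $c'>0$. By Markov's inequality and a union bound, with probability tending to 1 no such point of the net has $\Pi(u)\ge\Pi_0/2$. This proves the theorem. □

## REFERENCES

BERKES, I. and HORVÁTH, L. (2004). The efficiency of the estimators of the parameters in GARCH processes. *Ann. Statist.* **32** 633–655.

BERKES, I., HORVÁTH, L. and KOKOSZKA, P. (2003). GARCH processes: Structure and estimation. *Bernoulli* **9** 201–227.

BOLLERSLEV, T. (1986). Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* **31** 307–327.

BOUGEROL, P. and PICARD, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. *J. Econometrics* **52** 115–127.

COMPTON, S. and SCHRAMM, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

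DROST, F. C. and KLAASSEN, C. A. J. (1997). Efficient estimation in semiparametric GARCH models. *J. Econometrics* **81** 193–221.

ERDOGMUS, D. and PRINCIPE, J. C. (2002). An error-entropy minimization algorithm for supervised training of nonlinear adaptive systems. *IEEE Trans. Signal Process.* **50** 1780–1786.

FRANCQ, C. and ZAKOÏAN, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli* **10** 605–637.

GRASSBERGER, P. and PROCACCIA, I. (1983). Measuring the strangeness of strange attractors. *Phys. D* **9** 189–208.

GUIVARC'H, Y. (1990). Produits de matrices aléatoires et applications aux propriétés géométriques des sous-groupes du groupe linéaire. *Ergodic Theory Dynam. Systems* **10** 483–512.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer, New York.

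KAO, Y.-C., XU, M. and ZHANG, C.-H. (2024). Choosing the $p$ in $L_p$ loss: Adaptive rates for symmetric mean estimation. In *Proc. 37th Conference on Learning Theory.*

LEE, S.-W. and HANSEN, B. E. (1994). Asymptotic theory for the GARCH(1,1) quasi-maximum likelihood estimator. *Econometric Theory* **10** 29–52.

PANINSKI, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* **54** 4750–4755.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

WU, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA* **102** 14150–14154.
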